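# Estimating Ordinal Pattern Distributions of Order $d$ from Windows of Size $d^4$: Optimal Bounds for Markov Chains with Bounded Transition Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Change-point detection from ordinal patterns of order $d$ is commonly held to require time windows much longer than $(d+1)!$. We determine the window size needed to estimate the pattern distribution of a stationary Markov chain whose transition density, relative to the stationary law, lies between $1/B$ and $B$ for a fixed $B>1$. No smoothness is assumed. From $w$ observations, the distribution can be estimated with total variation error $O(d/w^{1/4})$. For large $d$ and $w\le cd^6$, no estimator improves on the order $\min\{1,d/w^{1/4}\}$. The optimal estimator uses only the pattern histogram, so it tolerates occasional recalibrations, but it is not computationally efficient. For locating a change of small fixed size among a fixed number of windows, we show that windows of order $d^4$ suffice and windows of order $d^{7/2}$ are necessary. If a small fixed fraction of the patterns may be corrupted, the exact order is $d^4$.

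## 1 INTRODUCTION

Ordinal patterns record the relative order of $d+1$ successive values of a time series (Bandt and Pompe, 2002). Sinn, Ghodsi and Keller (2012) locate change-points by computing a pattern histogram in each window of size $w$ and comparing the histograms by Maximum Mean Discrepancy (MMD). They prove consistency for fixed $d$ as $w\to\infty$, even when the measurement device is recalibrated at a vanishing fraction of the time points. Their Remark 3 names the main limitation: reliable estimation calls for $w$ much larger than $(d+1)!$. Their experiments use $d=3$.

In this paper, we ask how far this requirement can be lowered by any method. We consider Markov chains whose transition density is bounded above and below, but otherwise arbitrary. The histogram needs at least of order $(d+1)!/B^d$ observations for every such chain. We show that the right window size is instead
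$$w\asymp d^4/\varepsilon^4$$
for total variation accuracy $\varepsilon$, when $d$ is large and $C/\sqrt d\le\varepsilon\le c$. The upper bound is attained by post-processing the histogram. The lower bound holds even for methods that see the raw values and know the calibration.

The exponent has the following origin. For a suitable chain, a single pattern reveals the positions of most of its values to within order $1/d$. This makes $d^2$ transition probabilities visible. In addition, the fine digits of a value can store a hidden label with about $\sqrt d$ possible values, which raises the number of visible parameters to $d^3$. One observation carries information of order only $1/d$ about them.

The paper proceeds as follows. Section 2 bounds the size of the set of pattern distributions and derives the estimator and the change-point method. Section 3 proves the lower bounds and reviews related work. Section 4 concludes.

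## 2 OUTLINE OF THE METHOD

Fix $B>1$. Let $(Z_t)$ be a stationary Markov chain on $[0,1]$ with uniform marginal and transition density $f$. We assume:

(B1) $1/B\le f\le B$.

(B2) The time series is $X_t=g(Z_t)$, where $g$ is measurable and $X_0$ has no atoms.

Let $\mathcal H$ be the class of these processes. For suitable $B$, it contains any finite-state hidden Markov model with positive transition matrix and atomless emissions. Let $\mathcal M\subset\mathcal H$ be the subclass of Markov chains obtained with strictly increasing $g$. We prove upper bounds for $\mathcal H$ and lower bounds for $\mathcal M$. Constants $c,C>0$ depend only on $B$ and may change between occurrences.

Put $D=d+1$. Let $\pi$ be the ordinal pattern of $(X_0,\dots,X_d)$ and $\mathbf p=(p_\pi)$ its distribution. All entries of $\mathbf p$ are positive. We write $\|\mathbf p-\mathbf q\|=\frac12\sum_\pi|p_\pi-q_\pi|$.

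A *window* consists of $w\ge2D$ consecutive observations, and $\hat{\mathbf p}$ is the histogram of its $w-d$ patterns. The window is *$\varphi$-corrupted* if its observations have been altered, possibly depending on the data, so that at most a fraction $\varphi$ of the patterns change. For example, strictly increasing calibrations that switch $K$ times give $\varphi\le Kd/(w-d)$.

We use the standard inequality
$$P(E)\log\frac1{Q(E)}\le \mathrm{KL}(P\|Q)+\log2,\tag{1}$$
valid for all probability measures $P,Q$ and events $E$.

### 2.1 THE SET OF ORDINAL PATTERN DISTRIBUTIONS

We first bound how much a pattern reveals about the underlying values.

Let $\ell=(\ell_1,\dots,\ell_\kappa)$ be positive integers with sum $j$. Let $\mathcal S_\ell$ be the set of $s=(s_1,\dots,s_\kappa)$ for which the intervals $\{s_a,\dots,s_a+\ell_a-1\}$ are disjoint subsets of $\{0,\dots,d\}$, and let $T(s)$ be their union. Write $\rho_s(\cdot\mid\pi)$ for the conditional density on $[0,1]^j$ of $(Z_t)_{t\in T(s)}$, listed interval by interval. We use the same notation for other conditionings.

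**Lemma 1** *With $C_1=24eB^2$,*
$$\mathbb E\Big\|\sum_{s\in\mathcal S_\ell}\rho_s(\cdot\mid\pi)\Big\|_{L^2}^2\le\kappa!\,C_1^j\,D^{j+\kappa}.$$

*Proof.* Let $F(u)=\prod_{t=1}^df(u_{t-1},u_t)$. Fix $s$, put $T=T(s)$, and define
$$Q_s(\pi)=\mathbb E\big[\|\rho_s(\cdot\mid\pi,Z_{T^c})\|_{L^2}^2\,\big|\,\pi\big].$$
With $\mathbf 1_\pi$ the indicator of the pattern, and $0/0=0$,
$$\mathbb EQ_s=\int\sum_\pi\frac{\int\mathbf 1_\pi F^2\,du_T}{\int\mathbf 1_\pi F\,du_T}\,du_{T^c}\le D^jB^{2j}.\tag{2}$$
Indeed, at most $D^j$ patterns are compatible with $u_{T^c}$. Each ratio is at most $B^{2j}$ times the product of those factors of $F$ that do not involve $T$, and this product integrates to one.

Now let $S$ contain each index in $\{0,\dots,d\}$ with probability $1/6$, independently of each other and of $Z$. Let $\mathcal G$ be generated by $S$, $\pi$ and $Z_{S^c}$. Then
$$\rho_s(\cdot\mid\pi)=6^j\,\mathbb E\big[\mathbf 1\{T(s)\subset S\}\,\rho_s(\cdot\mid\mathcal G)\,\big|\,\pi\big].\tag{3}$$
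Arrange the indices by increasing $X_t$. A *cluster* is a maximal consecutive stretch of elements of $S$ in this order. Let $n_s$ be the total size of the clusters meeting $T(s)$.

Given $\mathcal G$, the values in different clusters are confined to disjoint intervals. So if $\rho_s(\cdot\mid\mathcal G)$ and $\rho_{s'}(\cdot\mid\mathcal G)$ are positive at the same point, then $s_a$ and $s'_a$ lie in the same cluster for each $a$. This leaves at most $n_s^\kappa$ choices of $s'$. By Cauchy–Schwarz,
$$\Big(\sum_{T(s)\subset S}\rho_s(\cdot\mid\mathcal G)\Big)^2\le\sum_{T(s)\subset S}n_s^\kappa\,\rho_s(\cdot\mid\mathcal G)^2.$$
On $\{T(s)\subset S\}$, Jensen's inequality gives $\mathbb E[\|\rho_s(\cdot\mid\mathcal G)\|^2_{L^2}\mid S,\pi]\le Q_s(\pi)$. By (3) and Jensen's inequality again, the left side in the lemma is at most
$$36^j\sum_s\mathbb E\big[\mathbf 1\{T(s)\subset S\}\,n_s^\kappa\,Q_s(\pi)\big].\tag{4}$$

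The clusters meeting $T$ consist of $T$ and $2j$ disjoint, possibly empty stretches, one directly below and one directly above each element of $T$. Summing over the lengths of these stretches,
$$\mathbb E[e^{n_s}\mid\pi,\,T\subset S]\le e^j\Big(\sum_{k\ge0}(e/6)^k\Big)^{2j}\le(4e)^j.$$
Insert this into (4), together with $n_s^\kappa\le\kappa!\,e^{n_s}$, $\mathbb P(T\subset S)=6^{-j}$, $|\mathcal S_\ell|\le D^\kappa$ and (2). □

**Theorem 1** *For $0<\varepsilon\le1$, there is a set $\mathcal N$ of at most $\exp(Cd^3/\varepsilon^2)$ distributions such that the pattern distribution of every process in $\mathcal H$ is within $\varepsilon$ of an element of $\mathcal N$.*

*Proof.* We approximate $\mathbf p$ by counting paths in a sparse random graph. Set
$$M=\lceil 8C_1B^2D^2/\varepsilon^2\rceil,\qquad \lambda=4C_1BD/M,$$
so that $\lambda B\le1/2$. Draw $z_1,\dots,z_M$ independently and uniformly from $[0,1]$. Given these, include each directed edge $(i,i')$, $i\ne i'$, independently with probability $\lambda f(z_i,z_{i'})$.

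Let $\Phi_\pi$ be the number of paths $(i_0,\dots,i_d)$ with distinct vertices for which $(g(z_{i_t}))_t$ has pattern $\pi$, divided by $(M)_D\lambda^d$. Here $(M)_D$ is the falling factorial. Then $\mathbb E\Phi_\pi=p_\pi$.

To compute the second moment, classify pairs of paths by their overlap, the partial injection that maps $t$ to $t'$ when $i_t=i'_{t'}$. Split the overlap into maximal runs on which $t$ and $t'$ both advance by one. Suppose it has $j$ points and $\kappa$ runs. The paths then share $j-\kappa$ edges, and the number of such pairs is
$$(M)_{2D-j}\le(2/M)^j(M)_D^2.$$
Ordering the runs describes the overlap by a triple $(\ell,s,s')$ with $s,s'\in\mathcal S_\ell$, in $\kappa!$ different ways. Each shared edge removes a factor $\lambda f\ge\lambda/B$ from the product of the two path probabilities. Hence the overlap contributes at most
$$(2/M)^j(B/\lambda)^{j-\kappa}\,\mathbb E\langle\rho_s(\cdot\mid\pi),\rho_{s'}(\cdot\mid\pi)\rangle_{L^2}$$
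to $\sum_\pi\mathbb E\Phi_\pi^2/p_\pi$. The empty overlap contributes at most one. By Lemma 1,
$$\sum_\pi\frac{\mathbb E(\Phi_\pi-p_\pi)^2}{p_\pi}\le\sum_{\kappa\ge1}\bigg[\sum_{l\ge1}\frac{2C_1D^2}{M}\Big(\frac{2C_1BD}{\lambda M}\Big)^{l-1}\bigg]^\kappa\le\sum_{\kappa\ge1}\Big(\frac{\varepsilon^2}2\Big)^\kappa\le\varepsilon^2.$$
Thus $\mathbb E\|\Phi-\mathbf p\|\le\varepsilon/2$, and the event $E_{\mathbf p}=\{\|\Phi-\mathbf p\|\le\varepsilon\}$ has probability at least $1/2$.

Relabel the vertices by increasing $g(z_i)$. Then $\Phi$ is a function of the labelled graph, and this function is the same for all processes. Let $P$ be the law of the labelled graph, and $Q$ the law with independent edges of probability $\lambda$. Given the $z_i$, each edge contributes at most $\lambda(f-1)^2/(1-\lambda)\le2\lambda B^2$ to the divergence. By convexity,
$$\mathrm{KL}(P\|Q)\le2\lambda B^2M^2\le Cd^3/\varepsilon^2.$$
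Now (1) gives $Q(E_{\mathbf p})\ge\exp(-Cd^3/\varepsilon^2)$.

Distributions more than $2\varepsilon$ apart have disjoint events $E_{\mathbf p}$. A maximal set of pattern distributions with mutual distances exceeding $2\varepsilon$ therefore has at most $\exp(Cd^3/\varepsilon^2)$ elements. Replacing $\varepsilon$ by $\varepsilon/2$ proves the theorem. □

### 2.2 PROJECTED EMPIRICAL DISTRIBUTIONS

**Lemma 2** *Let $Z$ be stationary with transition density at least $1/B$, let $G:[0,1]^l\to[0,1]$ be measurable, and let $n\ge l$. The average $\bar G$ of $G(Z_t,\dots,Z_{t+l-1})$ over $t=1,\dots,n$ satisfies*
$$\mathbb P(|\bar G-\mathbb E\bar G|>x)\le2\exp\big(-x^2n/(B^2l)\big).$$

*Proof.* Group the terms by $t$ modulo $l$. A group has $n'\ge n/(2l)$ terms, which are functions of successive disjoint blocks. Each transition contracts total variation by the factor $1-1/B$. So, when the blocks are revealed in turn, each martingale difference of the group's sum lies in an interval of length $\sum_{k\ge0}(1-1/B)^k=B$.

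By Hoeffding's lemma, the centred group average has moment generating function at most $\exp(y^2B^2/(8n'))\le\exp(y^2B^2l/(4n))$. By convexity, the same bound holds for $\bar G-\mathbb E\bar G$. Chernoff's bound completes the proof. □

Take $\mathcal N$ from Theorem 1 with $\varepsilon=\min\{1,d/w^{1/4}\}$. Let $\mathcal A$ consist of the sets $\{\pi:q_\pi>q'_\pi\}$ with $\mathbf q,\mathbf q'\in\mathcal N$. Following Yatracos (1985), define
$$\tilde{\mathbf p}\in\arg\min_{\mathbf q\in\mathcal N}\ \max_{A\in\mathcal A}|\mathbf q(A)-\hat{\mathbf p}(A)|.$$

**Theorem 2** *For every process in $\mathcal H$ and $0<\alpha<1$, with probability at least $1-\alpha$, every $\varphi$-corrupted version of the window gives*
$$\|\tilde{\mathbf p}-\mathbf p\|\le C\frac d{w^{1/4}}+C\sqrt{\frac{d\log(1/\alpha)}w}+2\varphi.$$

*Proof.* We may assume $w\ge d^4$. Let $x=\max_{A\in\mathcal A}|\hat{\mathbf p}(A)-\mathbf p(A)|$, and choose $\mathbf q\in\mathcal N$ within $\varepsilon$ of $\mathbf p$. Since $\mathcal A$ contains a set attaining $\|\tilde{\mathbf p}-\mathbf q\|$,
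$$\|\tilde{\mathbf p}-\mathbf q\|\le2\max_{A\in\mathcal A}|\mathbf q(A)-\hat{\mathbf p}(A)|\le2(\varepsilon+x).$$
Hence $\|\tilde{\mathbf p}-\mathbf p\|\le3\varepsilon+2x$.

We have $\log|\mathcal A|\le Cd\sqrt w$. Without corruption, Lemma 2 with $l=D$ and a union bound give
$$x\le C\sqrt{d\big(d\sqrt w+\log(1/\alpha)\big)/w}$$
with probability at least $1-\alpha$. Corruption increases $x$ by at most $\varphi$. □

### 2.3 DETECTING CHANGE-POINTS

Suppose we observe $J$ consecutive windows. The first $m$ come from one process and the others from a second, independent process, where $1\le m<J$ is unknown. The two pattern distributions satisfy $\|\mathbf p_--\mathbf p_+\|\ge\Delta$. We compute $\tilde{\mathbf p}_i$ in each window and let $\hat m$ be an index $i$ maximizing $\|\tilde{\mathbf p}_i-\tilde{\mathbf p}_{i+1}\|$.

**Theorem 3** *Suppose that both processes belong to $\mathcal H$, that each window is $\varphi$-corrupted with $\varphi\le\Delta/16$, and that*
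$$w\ge C\big(d^4/\Delta^4+d\log(J/\alpha)/\Delta^2\big).$$
*Then $\hat m=m$ with probability at least $1-\alpha$.*

*Proof.* By Theorem 2, all $J$ estimation errors are below $\Delta/4$ with probability at least $1-\alpha$. The distance at $i=m$ then exceeds $\Delta/2$, and all others are below $\Delta/2$. □

**Remark 1.** The projection is essential. Every pattern has probability at most $B^d/(d+1)!$, and $\hat{\mathbf p}$ is supported on at most $w$ patterns. Thus $\|\hat{\mathbf p}-\mathbf p\|\ge1-wB^d/(d+1)!$ for every process in $\mathcal H$.

**Remark 2.** The MMD statistic of Sinn et al. (2012) is uninformative on $\mathcal H$ when $Jw$ is polynomial in $d$. To see this, put $j=\lfloor\sqrt d\rfloor$. Equal patterns at lag $k\ge j$ force two disjoint $j$-tuples to have the same order. Equal patterns at lag $k<j$ force $X_t,X_{t+k},\dots,X_{t+jk}$ to be monotone. Either event has probability at most $B^{2j}/j!$. So, with probability tending to one as $d\to\infty$, all patterns in the uncorrupted windows are distinct. The Euclidean distances between the histograms, and hence the MMD values, then do not depend on the data.

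## 3 LOWER BOUNDS

### 3.1 A FAMILY OF PROCESSES

Fix $\eta\in(0,1/10]$ with $(1-\eta)^{-2}\le B$, and put $\gamma=6^{-6}/16$. Let $r$ and $b$ be powers of two with $2b\le r$.

Divide $[0,1)$ into $R=6r$ equal intervals, called *cells*. Label each cell by a *layer* $\ell\in\{1,\dots,6\}$ and an *index* $i\in\{0,\dots,r-1\}$. Split each cell into two halves with signs $\sigma=\pm1$. Let $\zeta$ be an antisymmetric matrix indexed by cells, with entries $\pm1$ off the diagonal. For points or half-cells $u,u'$, with cells $x,x'$ and signs $\sigma,\sigma'$, define
$$\beta(u,u')=\sigma\sigma'\zeta(x,x').$$

The *reference chain* $P_0$ has transition density $1+\eta\beta$ and belongs to $\mathcal M$. Under $P_0$ the cells are independent and uniform. Given the cells, the signs form a Markov chain with transition probabilities $(1+\eta\sigma\sigma'\zeta(x,x'))/2$.

We now add hidden labels $k\in\{0,\dots,b-1\}$ and $s\in\{\pm1\}$. Let $H$ be a $b\times b$ Hadamard matrix, and put
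$$\omega(i)=(-1)^i,\qquad h(i)=\lfloor i/2\rfloor\bmod b.$$
The parameters of the family are an amplitude $a\in(0,1]$ and sign arrays $\xi$ and $\psi$, with $N=r^2b^2$ and $N'=r^2/2$ entries respectively. For a transition from $(\ell,i,k,s)$ to $(\ell',i',k',s')$, let $\Gamma=0$ unless $\ell'=\ell+1$. In that case, let
$$\Gamma=\begin{cases}\omega(i)\,\psi(\lfloor i/2\rfloor,i')\,s'&\ell=1,\\ a\,ss'&\ell=2,\\ ss'\,H(h(i),k')&\ell=3,\\ ss'\,\xi(i,i',k,k')&\ell=4,\\ s\,H(h(i'),k)\,\omega(i')&\ell=5.\end{cases}$$

Consider the finite chain on the states $(\text{half-cell},k,s)$ whose transition density, relative to the uniform distribution, is
$$(1+\eta\Gamma)(1+\eta\beta).\tag{5}$$
Its row and column averages equal one: average first over the sign of the half-cell, and then over the hidden sign or $\omega$. Its values lie in $[1/B,B]$. At each time we observe a uniform point $U_t$ of the current half-cell. Let $P_{\xi,\psi}$ be the law of $(U_t)$, and $\mathbf p_{\xi,\psi}$ its pattern distribution.

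A *word* is a stretch of six consecutive observations with layers $1,\dots,6$. Distinct words are disjoint. If a word has indices $i_1,\dots,i_6$, its *key* is $(i_4,i_5,h(i_3),h(i_6))$. Associate with this key the vector in $\mathbb R^N$ with entries
$$b^{-1}\,\mathbf 1\{(i,i')=(i_4,i_5)\}\,H(h(i_3),k)\,H(h(i_6),k').$$
The $N$ keys give an orthonormal basis. Let $e(W)$ be the basis vector of the word $W$, multiplied by $\omega(i_1)\psi(\lfloor i_1/2\rfloor,i_2)\omega(i_6)$. Put
$$v=a^2\eta^{10}/b^2,\qquad\theta=\sqrt{vD}.$$

Expand $\prod_t(1+\eta\Gamma_t)$ and average over the hidden labels. A nonconstant term survives only if its transitions form complete words, since otherwise some hidden sign occurs exactly once. On any finite stretch of observations, therefore,
$$L:=\frac{dP_{\xi,\psi}}{dP_0}=\prod_{W}\big(1+\tau(W)\big),\qquad\tau(W)=\sqrt v\,\langle\xi,e(W)\rangle.\tag{6}$$

Under $P_0$, given the layers, the words are independent and uniform. Their keys are uniform and independent of $(i_1,i_2)$, and $e(W)$ has mean zero. Hence, for two parameter values with the same amplitude,
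$$\mathbb E_0\tau(W)=0,\qquad\mathbb E_0[\tau(W)\tau'(W)]=v\,t_\xi t_\psi,\tag{7}$$
where $t_\xi=\langle\xi,\xi'\rangle/N$ and $t_\psi=\langle\psi,\psi'\rangle/N'$.

The observed processes need not be Markov. The next lemma repairs this by storing the hidden labels in the fine digits of $U_t$.

**Lemma 3** *For every $P_{\xi,\psi}$, $n\in\mathbb N$ and $\delta>0$, there is a finite family of chains in $\mathcal M$ with the following properties. Each has a pattern distribution within $\delta$ of $\mathbf p_{\xi,\psi}$. The average of their laws on $n$ consecutive observations is within $\delta$ of $P_{\xi,\psi}$ in total variation.*

*Proof.* Divide each half-cell into $\nu$ equal slots, and each slot into $2b$ equal subintervals. In each slot, label the subintervals by the pairs $(k,s)$ using a bijection. Every point now has a state, and (5) becomes the transition density of a chain in $\mathcal M$. Take the family given by all choices of the bijections.

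Each of these chains can be generated by running the finite chain, choosing uniform slots, and choosing uniform points in the correctly labelled subintervals. The slots have the same law as under $P_{\xi,\psi}$. Two of $n$ observations share a slot with probability at most $n^2/\nu$. If none do, the slots determine the order of the observations. Moreover, averaging over the bijections then makes the positions within the slots independent and uniform. Take $\nu\ge\max\{n,D\}^2/\delta$. □

### 3.2 RECOVERING THE CELLS FROM A PATTERN

For independent observations, a rank determines a quantile only to within order $d^{-1/2}$. We choose $\zeta$ so that, under $P_0$, the pattern determines most cells, although they have length of order $1/d$.

Let $x=(x_0,\dots,x_d)$ be the cells of $U_0,\dots,U_d$, and let $\operatorname{dist}$ denote Hamming distance.

**Lemma 4** *There is $c_0>0$, depending only on $\eta$, such that the following holds for large $d$ and $c_0d/2<r\le c_0d$. There are a matrix $\zeta$ and a function $\hat x$ of the pattern with $\mathbb E_0\operatorname{dist}(x,\hat x)\le\gamma D$.*

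*Proof.* Put $\delta=\gamma\eta/24$. Divide each half-cell into $\lceil1/\delta\rceil$ equal bins, and let $Q$ be the total number of bins. Choose $c_0$ so that $Q\le\delta^2d/100$.

Let $\mathcal F$ be the set of nondecreasing maps from bins to half-cells, viewed as functions on $[0,1)$. Then $|\mathcal F|\le4^Q$. For $\chi\in\mathcal F$, let $\operatorname{err}(\chi)$ be the measure of the points $u$ for which $\chi(u)$ lies outside the cell of $u$. Put
$$\operatorname{cor}(\chi)=\iint\beta(\chi(u),\chi(u'))\,\beta(u,u')\,du\,du'.$$

*Choice of $\zeta$.* Draw independent fair signs $\zeta_e$ for the unordered pairs $e$ of distinct cells. Then
$$\operatorname{cor}(\chi)=\sum_{e,e'}A_{ee'}\zeta_e\zeta_{e'},\qquad\sum_{e'}|A_{ee'}|\le2/R^2,$$
where $e$ refers to the cells of $u,u'$ and $e'$ to the cells of their images.

A pair $(u,u')$ contributes to the diagonal only if both points stay in their own cells, or if $\chi(u)$ lies in the cell of $u'$. So the diagonal sum is at most $1-\operatorname{err}(\chi)+1/R$.

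Order the pairs $e$ arbitrarily. The sums over $e'<e$ and over $e'>e$ are martingales when the signs are revealed in increasing and decreasing order, respectively. Each has at most $R^2/2$ increments, bounded by $2/R^2$. By Azuma's inequality, each exceeds $\delta/4$ with probability at most $\exp(-\delta^2R^2/64)$. Since $Q=O(R)$, for large $d$ some $\zeta$ satisfies
$$\operatorname{cor}(\chi)\le1-\operatorname{err}(\chi)+\delta\qquad\text{for all }\chi\in\mathcal F.\tag{8}$$

*Concentration.* For a sequence $y$ of half-cells, define
$$\operatorname{score}(y)=\frac1d\sum_{t=1}^d\beta(y_{t-1},y_t).$$
Write $\operatorname{score}(\chi)$ for the score of $(\chi(U_t))_t$. By antisymmetry, $\iint\beta(\chi(u),\chi(u'))\,du\,du'=0$, so $\mathbb E_0\operatorname{score}(\chi)=\eta\operatorname{cor}(\chi)$.

Apply Lemma 2 with $B=2$. Except with probability $4^{Q+1}e^{-\delta^2d/32}\le\delta$, the following hold:

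(i) $|\operatorname{score}(\chi)-\eta\operatorname{cor}(\chi)|\le\delta$ for all $\chi\in\mathcal F$.

(ii) Every union $E$ of bins contains at most $(|E|+\delta)D$ observations, where $|E|$ is its length.

*Decoding.* Let $y$ maximize the score among the sequences with $y_s\le y_t$ whenever $U_s<U_t$. Break ties by a fixed rule, so that $y$ depends only on the pattern. Let $\hat x_t$ be the cell containing $y_t$.

Assume (i) and (ii). The true sequence of half-cells is a candidate, and it comes from a map with $\operatorname{cor}=1-1/R\ge1-\delta$. Hence $\operatorname{score}(y)\ge\eta(1-\delta)-\delta$.

The sequence $y$ is nonconstant on at most $2R$ bins, whose total length is at most $\delta$. By (ii), some $\chi\in\mathcal F$ satisfies $y_t=\chi(U_t)$ for all but $2\delta D$ indices. Thus $\operatorname{score}(y)\le\operatorname{score}(\chi)+16\delta$. Together with (i) and (8), this gives $\operatorname{err}(\chi)\le20\delta/\eta$. Using (ii) again,
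$$\operatorname{dist}(x,\hat x)\le(20\delta/\eta+3\delta)D.$$
The exceptional event adds at most $\delta D$ to the expectation, and $20\delta/\eta+4\delta\le\gamma$. □

From now on, $d$ is large, $r$ is the power of two in $(c_0d/2,c_0d]$, and $\zeta$ is given by Lemma 4.

### 3.3 SEPARATION OF THE PATTERN DISTRIBUTIONS

**Lemma 5** *Suppose that $2b\le r$ and $\theta\le\gamma/2$. For every $\psi$ and every distribution $\mathbf q$, a uniformly random $\xi$ satisfies*
$$\mathbb P\big(\|\mathbf p_{\xi,\psi}-\mathbf q\|\le\gamma\theta/4\big)\le\exp(-\gamma^4N/8).$$

*Proof.* Let $V(x)=\sum_We(W)$, summed over the words of $x$, and let $\bar V=\mathbb E_0[V(x)\mid\pi]$. We first show that
$$\mathbb E_0\|\bar V\|_2\ge4\gamma\sqrt D.\tag{9}$$

Let $|\cdot|_1$ be the $\ell^1$ norm in the basis of keys. The expected number of words is $(D-5)6^{-6}$. The expected number of words sharing their key with another word is at most $D^2/N$, which is bounded. Hence $\mathbb E_0|V(x)|_1\ge8\gamma D$ for large $d$. Since the words of a sequence are disjoint,
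$$|V(x)-V(\hat x)|_1\le2\operatorname{dist}(x,\hat x).$$
Let $Y$ be the vector of signs of $V(\hat x)$ in the same basis. It is a function of $\pi$, it has $\|Y\|_2\le\sqrt D$, and
$$\langle V(x),Y\rangle\ge|V(x)|_1-4\operatorname{dist}(x,\hat x).$$
By Lemma 4, $\mathbb E_0\langle\bar V,Y\rangle\ge4\gamma D$, which proves (9).

Next we linearize (6). Given the layers, suppose there are $n\le D$ words. By (7), the remainder $L-1-\sqrt v\langle\xi,V\rangle$ has conditional second moment
$$(1+v)^n-1-nv\le\theta^4.$$
Let $\mathbf p_0$ be the pattern distribution of $P_0$, and define
$$\Psi(\xi)=\mathbb E_0\big|\sqrt v\,\langle\xi,\bar V\rangle+1-q_\pi/p_{0,\pi}\big|.$$
Since the likelihood ratio of the pattern is $\mathbb E_0[L\mid\pi]$,
$$\Psi(\xi)\le2\|\mathbf p_{\xi,\psi}-\mathbf q\|+\theta^2.$$
Let $\mathcal C$ be the set of $\xi$ in the lemma, which we may assume nonempty. Then $\Psi\le\gamma\theta$ on $\mathcal C$.

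For any vector $u$ and real $z$, symmetry and Khintchine's inequality give
$$\mathbb E_\xi|\langle\xi,u\rangle+z|\ge\mathbb E_\xi|\langle\xi,u\rangle|\ge\|u\|_2/2.$$
Thus (9) implies $\mathbb E_\xi\Psi\ge2\gamma\theta$.

Finally, $\mathbb E_0\langle u,V\rangle^2\le D\|u\|_2^2/N$, so
$$|\Psi(\xi)-\Psi(\xi')|\le2\theta\sqrt{\operatorname{dist}(\xi,\xi')/N}.$$
Comparing each $\xi$ with a nearest point of $\mathcal C$ gives $\mathbb E_\xi\operatorname{dist}(\xi,\mathcal C)\ge\gamma^2N/4$. McDiarmid's inequality, applied to $\operatorname{dist}(\cdot,\mathcal C)$, yields
$$\mathbb P(\mathcal C)\le\exp\big(-2(\gamma^2N/4)^2/N\big)=\exp(-\gamma^4N/8).\qquad\square$$

### 3.4 THE MINIMAL WINDOW SIZE

**Theorem 4** *For every $B>1$ there are $c>0$ and $d_0$ such that the following holds for $d\ge d_0$ and $w\le cd^6$. For every estimator $\mathbf q$ based on $w$ consecutive uncorrupted observations, some chain in $\mathcal M$ satisfies*
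$$\mathbb P\Big(\|\mathbf q-\mathbf p\|\ge c\min\{1,d/w^{1/4}\}\Big)\ge\frac13.$$

*Proof.* Take $a=1$ and any $\psi$. Let $b$ be the smallest power of two with
$$b\ge C_2\max\{\sqrt d,(w/d^2)^{1/4}\}.$$
For a sufficiently large constant $C_2$, we have $\theta\le\gamma/2$ and $wv+\log2\le\gamma^4N/16$. The restriction on $w$ ensures $2b\le r$. Also, $\theta\ge c\min\{1,d/w^{1/4}\}$.

By (6) and (7), the laws of $w$ observations satisfy
$$\mathrm{KL}(P_{\xi,\psi}\|P_0)\le\log\mathbb E_0L^2\le wv.$$
Draw $\xi$ uniformly, and let $E=\{\|\mathbf q-\mathbf p_{\xi,\psi}\|\le\gamma\theta/4\}$. If the data are drawn from $P_0$ independently of $\xi$, Lemma 5 bounds the probability of $E$ by $\exp(-\gamma^4N/8)$. If they are drawn from $P_{\xi,\psi}$, inequality (1) therefore bounds it by $1/2$.

Now apply Lemma 3 with a sufficiently small $\delta$. Some chain in $\mathcal M$ has error at least $\gamma\theta/8$ with probability at least $1/3$. □

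Theorems 2 and 4 give the window size $d^4/\varepsilon^4$ stated in the introduction. We turn to the change-point problem of Section 2.3.

**Theorem 5** *For every $B>1$ there are $c,C>0$ and $d_0$ with the following property. Let $J\ge3$ and $0<\Delta\le c$. In each case below, every estimator of $m$ errs with probability at least $1/3$ on some instance with both processes in $\mathcal M$ and $\|\mathbf p_--\mathbf p_+\|\ge\Delta$.*

(a) *The windows are uncorrupted, $d\ge d_0$, $\Delta\ge C/\sqrt d$ and $w\le c\,d^{7/2}/\Delta^3$.*

(b) *The windows may be $\varphi$-corrupted for a fixed $\varphi\in(0,1]$, $d\ge d_1$ and $w\le c_1d^4$. Here $c_1>0$ and $d_1$ depend only on $B,\varphi,\Delta$.*

*Proof.* Take $a=1$ in (a) and $a=\varphi/1000$ in (b). Let $b$ be the largest power of two with $\theta\ge8\Delta/\gamma$. Then $b\asymp a\sqrt d/\Delta$, and the hypotheses ensure $2b\le r$ and $\theta\le\gamma/2$.

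Use $P_0$ before the change, and $P_{\xi,\psi}$ with uniform $\xi,\psi$ after it. We compare $m=J-1$ with $m=J-2$, so at most $2w$ observations follow the change. We claim that the mixture law of these observations, suitably corrupted in case (b), is within $1/50$ of $P_0$.

The claim implies the theorem as follows. By Lemma 5, we have $\|\mathbf p_{\xi,\psi}-\mathbf p_0\|>2\Delta$ except with probability $\exp(-\gamma^4N/8)$. Condition on this event and pass to $\mathcal M$ by Lemma 3, retaining the same corruption rule. These steps change the mixture by at most $1/100$. Restarting $P_0$ independently at the change removes one factor $1+\eta\beta$ from its density, which changes its law by at most $\eta/2\le1/20$. Both hypotheses are therefore within $0.08$ of the uninterrupted chain $P_0$. Under one of them, the error probability exceeds $1/3$.

To prove the claim, recall that an average $t$ of $n$ independent fair signs satisfies
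$$\mathbb Ee^{xt}\le e^{x^2/(2n)},\qquad\mathbb Ee^{ynt^2/2}\le(1-y)^{-1/2}\quad(0\le y<1).\tag{10}$$
Recall also that a mixture with likelihood ratio $\bar L$ is within $\frac12(\mathbb E_0\bar L^2-1)^{1/2}$ of $P_0$.

*Case (a).* Take two independent parameter values. Given the layers, with $n\le2w$ words, (7) gives
$$\mathbb E_0[LL'\mid\text{layers}]=(1+vt_\xi t_\psi)^n\le\exp(nvt_\xi t_\psi).$$
Averaging first over $t_\xi$ and then over $t_\psi$ with (10),
$$\mathbb E_0\bar L^2\le\Big(1-\frac{4w^2v^2}{NN'}\Big)^{-1/2}.$$
The fraction is at most $Cw^2/(d^4b^6)\le Cw^2\Delta^6/d^7$. This proves the claim when $c$ is small.

*Case (b).* Divide the times after the change into blocks of length $D$, the last possibly shorter. Mark each block independently with probability $a$. Put $A_j=-(1-a)$ if block $j$ is marked, and $A_j=a$ otherwise. Then $\mathbb EA_j=0$ and $|A_j|\le1$. Assign each word $W$ to the block $j(W)$ in which it starts. Consider the law with density
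$$\prod_W\big(1+A_{j(W)}\,\tau(W)/a\big)\tag{11}$$
relative to $P_0$.

We first obtain (11) by corrupting $P_{\xi,\psi}$. Couple the two laws with the same layers, and with the same cells outside the words assigned to marked blocks. For the signs, perform a *refresh* at each time independently with probability $1-\eta$, giving both processes the same fair sign. At the other times, use the kernels $(1+\sigma\sigma'\zeta(x,x'))/2$ with common randomness. Use equal initial signs, and equal positions whenever the half-cells agree.

Let $t_0$ be the last refresh at or before $t$, or the initial time if there is none. The observations at $t,\dots,t+d$ agree unless a marked block meets $[t_0-5,t+d]$. At most $t-t_0+4$ blocks meet this interval, and $\mathbb E(t-t_0)\le1$. So each pattern changes with probability at most $5a$.

By Markov's inequality, the fraction $\varphi$ is exceeded in one of the at most two windows with probability at most $10a/\varphi=1/100$. In that event we leave the data unchanged. This defines an admissible randomized corruption whose output is within $1/100$ of (11).

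It remains to bound the second moment for (11), mixed over $\xi$, $\psi$ and the marks. Put $v_1=v/a^2$. Given the layers, let $n_j\le D$ words be assigned to block $j$. By (7), two independent copies contribute
$$\prod_j(1+A_jA_j'v_1t_\xi t_\psi)^{n_j}\le\exp\Big(\sum_jA_jA'_j\,n_jv_1t_\xi t_\psi\Big).$$
We have $\sum_jn_j^2\le2wD$. By Hoeffding's lemma, the average over the marks is at most $\exp(wDv_1^2t_\xi^2)$. Then (10) gives
$$\mathbb E_0\bar L^2\le(1-2wDv_1^2/N)^{-1/2}.$$
For fixed $\varphi$ and $\Delta$, we have $v_1\asymp1/d$ and $N\asymp d^3$. Thus $wDv_1^2/N\asymp w/d^4$, and for small $c_1$ the mixture is within $1/100$ of $P_0$. This proves the claim. □

### 3.5 RELATED WORK

The consistency theorems of Sinn et al. (2012) cover general ergodic increments, but keep $d$ fixed. So do the limit theorems of Sinn and Keller (2011) and Betken, Micali and Schmidt-Hieber (2025). Bandt (2023) lists the difficulty of estimation as a reason for using only short patterns. We know of no earlier minimax bounds for these estimation and change-point problems with growing $d$.

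Long non-consecutive patterns have been studied in other settings. Maga (2025) investigates the entropy of patterns sampled from a permuton. Marcussen, Rubinfeld and Sudan (2026) use samples of polynomial size in quality control algorithms for pattern counts in random sequences. For hidden Markov models, De Castro, Gassiat and Lacour (2016) and Han, Jiang and Wu (2024) obtain minimax rates with finitely many hidden states. Our bounds place no restriction on the number of hidden states or on smoothness.

Several of our tools come from elsewhere. The random graph in Theorem 1 is a version of Maurey's empirical method (Pisier, 1981). Lemma 4 is in the spirit of synchronization strings (Haeupler and Shahrasbi, 2017). Passing signs through hidden states resembles the parity construction of Mossel and Roch (2005). Shah and Peters (2020) hide a variable in the fine digits of another, as we do in Lemma 3. Theorem 5 uses the classical second moment method (Ingster and Suslina, 2003). The idea of cancelling a first-order signal by contamination is due to Diakonikolas, Kane and Stewart (2017).

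## 4 CONCLUSIONS

For Markov chains with transition density between $1/B$ and $B$, the window size needed to estimate the ordinal pattern distribution to a small fixed accuracy is of order $d^4$. The pattern histogram contains enough information to attain this order, so robustness to occasional recalibrations costs at most a constant factor. The same order is necessary and sufficient for locating a small fixed change among a fixed number of windows when a sufficiently small fixed fraction of the patterns may be corrupted.

Three limitations remain. The corruptions in Theorem 5(b) are more general than recalibrations, and for uncorrupted data we only place the change-point exponent between $7/2$ and $4$. Assumption (B1) excludes Gaussian autoregressions with nonzero coefficient. Finally, our estimator searches an exponentially large set, and we do not know whether the optimal window size can be attained in polynomial time.
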